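\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{teor}{Theorem}
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\beta}
\newcommand{\s}{\sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Replica symmetry by a single induction]
{The replica symmetry phase of the independent set problem by a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{05C80, 82B44, 60K35}
\keywords{random graphs, independent set problem, cavity method, replica symmetry}

\begin{abstract}
The soft independent set model on an Erd\H{o}s--R\'enyi graph with $N$ vertices
and edge probability $\gamma/N$ charges a penalty $\be$ for each edge with two
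occupied endpoints. Kistler and Schmidt proved that, at high temperature or
strong dilution, $k$ spins decouple up to an error of order $k^3/N$. We give a
short proof of this theorem, consisting of one identity for conditional
magnetizations and one induction on the number of vertices. It uses neither
replicas nor an approximation by trees. The proof works whenever
$(e^\be-1)(\gamma^2+2\gamma)<4$, a region containing that of Kistler and
Schmidt, and it improves the error to $k^2/N$, uniformly in the external field.
The limiting free energy follows in the same region.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A set of vertices in a graph is independent if it spans no edge, and the
independent set problem (ISP) is to determine how large such a set can be. In
statistical mechanics one relaxes the constraint: edges inside the set are
allowed, but each has a price. This paper concerns the relaxed problem on sparse
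random graphs.

Let $G$ be a graph on a finite set $V$ of sites, with edge indicators $g_{ij}$.
A configuration is an element $\s\in\{0,1\}^V$, where the spin $\s_i$ equals $1$
if site $i$ is occupied. For an inverse temperature $\be\ge0$ and an external
field $h\in\R$, the \emph{Hamiltonian}, \emph{partition function} and
\emph{Gibbs measure} are
\[
H(\s)\equiv h\sum_i\s_i-\be\sum_{i<j}g_{ij}\s_i\s_j,\qquad
Z\equiv\sum_\s e^{H(\s)},\qquad
\mathcal G(\s)\equiv\frac{e^{H(\s)}}{Z}.
\]
We write $\la\cdot\ra$ for the average under $\mathcal G$. The graph will be the
Erd\H{o}s--R\'enyi graph $\mathbf G_{n,p}$, which has $n$ sites and independent
Bernoulli$(p)$ edge indicators. The case of interest is
$\mathbf G_{N,\gamma/N}$ with $\gamma\ge0$ fixed. Its \emph{free energy} is
\[
f_N(\be,h,\gamma)\equiv\frac1N\,\E\log Z .
\]

Kistler and Schmidt \cite{KS} studied this model for small $\be$ or small
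$\gamma$. Their main result, \cite[Theorem 2]{KS}, states that the Gibbs measure
of $k$ spins behaves, up to an error of order $k^3/N$, like a product measure
whose magnetizations are i.i.d.\ with a law given by a fixpoint equation. From
this they compute the limiting free energy. The proof follows Talagrand's cavity
method \cite[Chapter 6]{T} and consists of two inductions. The first exchanges
spins between replicas to show that the Gibbs measure nearly factorizes. The
second identifies the joint law of the magnetizations; it uses the first,
together with a continuity estimate for the fixpoint.

There are other approaches to replica symmetry in diluted models. One proves
correlation decay on a tree and transfers it to the graph by local convergence;
see Bandyopadhyay and Gamarnik \cite{BG}, Montanari and Shah \cite{MS}, and
Dembo, Montanari and Sun \cite{DMS}. Cutting the tree at a fixed depth $t$
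produces errors of the form $e^{-at}$ and $e^{bt}/N$, as in
\cite[(5) and (17)]{MS}, and balancing these does not give the rate $1/N$.
Biswas, Chen and Sen \cite{BCS} treat a large class of models by working with
exchangeable arrays directly in the limit $N\to\infty$.

Here we prove the theorem of \cite{KS}, with its rate, by a single induction.
The point is the choice of the quantity to be estimated: the distance between a
sample from the fixpoint and the magnetization of a spin \emph{under the worst
conditioning of the other $k-1$ spins}. It controls the factorization and the
law of the magnetizations at the same time. It is bounded by one, so an
exceptional event costs no more than its probability. Above all, conditional
magnetizations satisfy the cavity recursion exactly, so that no factorization
has to be proved beforehand.

The ingredients have well-known ancestors. Worst-case conditioning is the basis
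of the correlation decay method, and \cite{MS} propagates worst-case bounds
along a random tree. The telescoping product in Lemma \ref{cavity} is the device
of Weitz \cite{W} and of Gamarnik and Katz \cite{GK}. Removing $k$ sites at once
and coupling their degrees to Poisson variables comes from \cite{T} and
\cite[Section 5.2]{KS}. Our contribution is to run that induction on the
worst-case quantity, which makes the replica induction and the continuity
estimate unnecessary. No result of these papers is used in the proofs. We do not
address the low temperature conjecture of \cite{KS}.

\section{Main results}

Set $\theta\equiv1-e^{-\be}$, so that $e^{-\be s}=1-\theta s$ for
$s\in\{0,1\}$. Suppose that a new site is attached to $r$ independent spins with
means $x_1,\dots,x_r$. Its magnetization is then
\begin{equation}\label{F}
F(x_1,\dots,x_r)\equiv
\frac{e^h\prod_{j\le r}(1-\theta x_j)}{1+e^h\prod_{j\le r}(1-\theta x_j)},
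\end{equation}
where an empty product equals one. Degrees in $\mathbf G_{N,\gamma/N}$ are
nearly Poisson, which suggests the following operator on the set $\mathcal M$ of
probability measures on $[0,1]$:
\[
T\nu\equiv\text{the law of }F(X_1,\dots,X_r).
\]
Here $r$ is Poisson$(\gamma)$, each $X_j$ has law $\nu$, and all are
independent. This is the operator of \cite{KS}. We give $\mathcal M$ the
Monge--Kantorovich distance $d(\mu,\nu)\equiv\inf\E|X-Y|$, the infimum running
over couplings of $\mu$ and $\nu$. This makes $\mathcal M$ a compact metric
space. Let
\[
\kappa\equiv\frac{e^\be-1}{4},\qquad c\equiv\gamma^2+2\gamma,\qquad
D\equiv\frac{c}{1-\kappa c},
\]
with $D\equiv\infty$ if $\kappa c\ge1$. Note that $D$ is increasing in $\be$ and
$\gamma$ and does not depend on $h$.

\begin{prop}\label{fixpoint}
If $\kappa c<1$, then $T$ is a contraction on $(\mathcal M,d)$, and hence has a
unique fixpoint $\nu_\star=\nu_\star(\be,h,\gamma)$.
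\end{prop}

The hypothesis in \cite{KS} is
\[
C(\be,\gamma)\equiv7(\gamma+\gamma^3)(e^{2\be}-1)
\exp\big(\gamma(e^{2\be}-1)\big)<1 .
\]
Since $c\le3(\gamma+\gamma^3)$, we have $\kappa c\le C(\be,\gamma)$, so their
region is contained in ours. Both conditions are only sufficient, and neither
is meant to locate the boundary of the replica symmetry phase.

We come to the decoupling of spins. Let $\mathcal G^{(k)}$ be the law of
$(\s_1,\dots,\s_k)$ under $\mathcal G$. For $X\in[0,1]^k$, let $\mathcal P_X$ be
the law of $k$ independent Bernoulli$(X_i)$ variables, and $\la\cdot\ra_X$ the
average under $\mathcal P_X$. The total variation distance is
$d_{TV}(\mu,\mu')\equiv\sup_E|\mu(E)-\mu'(E)|$. We allow the number of sites to
be smaller than $N$, because deleting sites will leave the edge probability
unchanged.

\begin{teor}\label{decoupling}
Assume $\kappa c<1$. Let $1\le k\le n$ be integers, and let
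$N\ge\max\{n,\gamma\}$ be real. Then $\mathbf G_{n,\gamma/N}$ can be coupled
with a vector $X=(X_1,\dots,X_k)$ of independent $\nu_\star$-distributed
variables so that
\begin{equation}\label{tv}
\E\,d_{TV}\big(\mathcal G^{(k)},\mathcal P_X\big)\le D\,\frac{k(k+N-n)}{N}.
\end{equation}
Consequently, for every $f:\{0,1\}^k\to\R$ and every $g$ that is $L_g$-Lipschitz
on $[\min f,\max f]$,
\begin{equation}\label{weak}
\big|\E g\big(\la f(\s_1,\dots,\s_k)\ra\big)-\E g\big(\la f\ra_X\big)\big|
\le 2D\,\|f\|_\infty L_g\,\frac{k(k+N-n)}{N}.
\end{equation}
\end{teor}

For $n=N$, inequality \eqref{weak} is \cite[Theorem 2]{KS}, with the constant
$\alpha(\be,\gamma)=2D$ and with $k^2$ in place of $k^3$. (If $\gamma>N$, the
edge probability is set to one in \cite{KS}. The inequality is then trivial,
since $D\ge2\gamma>N$.)

For fixed $h$ and $\be,\gamma>0$, the order $k^2/N$ in \eqref{tv} is optimal
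when $n=N\ge2\gamma$ and $2\le k\le\sqrt N$. Indeed, with $p=\gamma/N$, the
probability that the first $k$ sites span exactly one edge, and that this edge
is a connected component of the graph, is
\[
\binom k2p\,(1-p)^{\binom k2-1+2(N-k)}\ \ge\ \frac{\gamma e^{-6\gamma}}{4}\,\frac{k^2}{N}.
\]
On this event the two spins of the edge have a fixed law that is not a product
measure, and so lies at a positive distance from the compact set of product
measures.

The decoupling determines the free energy.

\begin{teor}\label{free}
Assume $\kappa c<1$. Let $r$ be Poisson$(\gamma)$ and let $X_1,X_2,\dots$ have
law $\nu_\star$, all independent. Then
\[
\lim_{N\to\infty}f_N(\be,h,\gamma)
=\E\log\Big(1+e^h\prod_{i\le r}(1-\theta X_i)\Big)
-\frac\gamma2\,\E\log(1-\theta X_1X_2).
\]
\end{teor}

The statement of \cite[Theorem 3]{KS} has a plus sign before the last term. This
is a misprint: equations (3.3), (3.16) and (3.35) of that paper also give the
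minus sign.

In Section \ref{sec_free} we deduce Theorem \ref{free} from Theorem
\ref{decoupling}. Proposition \ref{fixpoint} is proved in Section \ref{sec_T}
and Theorem \ref{decoupling} in Section \ref{sec_dec}; neither proof depends on
Section \ref{sec_free}. Two standard facts about binomial variables are recalled
in the Appendix. From now on we assume $\kappa c<1$.

\section{The free energy}\label{sec_free}

We compute the increments of $Nf_N$, following the usual cavity scheme
\cite{ASS,KS,T}. The case $\gamma=0$ is immediate, so let $\gamma>0$. Denote the
two expectations in Theorem \ref{free} by $a$ and $b$, and write $\Phi_n(p)$ for
$\E\log Z$ on $\mathbf G_{n,p}$. For large integers $N$ we have
$Nf_N-(N-1)f_{N-1}=A_N-B_N$, where
\[
A_N\equiv\Phi_N\big(\tfrac\gamma N\big)-\Phi_{N-1}\big(\tfrac\gamma N\big),
\qquad
B_N\equiv\Phi_{N-1}\big(\tfrac\gamma{N-1}\big)-\Phi_{N-1}\big(\tfrac\gamma N\big).
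\]
By Ces\`aro's lemma it suffices to show that $A_N\to a$ and $B_N\to\gamma b/2$.
In this section $n\equiv N-1$.

\subsection{The $A$-limit}
The degree $S$ of site $N$ is Binomial$(n,\gamma/N)$. The graph on the other $n$
sites is independent of the edges at site $N$, and its law is invariant under
relabeling. Summing over $\s_N$ therefore gives
\[
A_N=\E\log\Big(1+e^h\Big\la\prod_{i\le S}(1-\theta\s_i)\Big\ra\Big),
\]
where the Gibbs average refers to $\mathbf G_{n,\gamma/N}$, independent of $S$.
Given $S\ge 1$, apply \eqref{weak} with $k=S$ and $g(x)=\log(1+e^hx)$, which is
$e^h$-Lipschitz on $[0,1]$. There is no error when $S=0$. Hence
\[
\Big|A_N-\E\log\Big(1+e^h\prod_{i\le S}(1-\theta X_i)\Big)\Big|
\le2De^h\,\frac{\E[S(S+1)]}{N}.
\]
By Lemma \ref{binomial}, the right side is $O(1/N)$, and $S$ can be coupled with
$r$ so that $\PP(S\ne r)=O(1/N)$. The logarithm lies in $[0,\log(1+e^h)]$, so
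$A_N=a+O(1/N)$.

\subsection{The $B$-limit}
The expectation of $\log Z$ is affine in the probability of each single edge,
and inserting the edge $\{1,2\}$ multiplies $Z$ by $\la1-\theta\s_1\s_2\ra$. By
symmetry,
\[
\Phi_n'(p)=\binom n2\,\E\big[\log\la1-\theta\s_1\s_2\ra\,\big|\,g_{12}=0\big].
\]
The logarithm lies in $[-\be,0]$, so dropping the conditioning changes the
expectation by at most $\be p$. Let $p\in[\gamma/N,\gamma/n]$. Apply
\eqref{weak} with $k=2$, with $g=\log$ on $[e^{-\be},1]$, and with
$\gamma/p\in[n,n+1]$ in the role of $N$. The unconditioned expectation is then
within $12De^\be/n$ of $b$. Integrating over this interval of length
$\gamma/(nN)$, we get
\[
B_N=\binom n2\frac{\gamma}{nN}\big(b+O(1/N)\big)=\frac\gamma2\,b+O(1/N).
\]
This proves Theorem \ref{free}.\hfill$\square$

\section{The $T$-operator}\label{sec_T}

With $P\equiv e^h\prod_j(1-\theta x_j)$, differentiating \eqref{F} gives
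\[
|\partial_{x_j}F|=\frac{P}{(1+P)^2}\cdot\frac{\theta}{1-\theta x_j}
\le\frac{\theta e^\be}{4}=\kappa .
\]
Thus, for every $r\ge0$ and all $x,y\in[0,1]^r$,
\begin{equation}\label{lip}
|F(x)-F(y)|\le\kappa\sum_{j\le r}|x_j-y_j| .
\end{equation}

\begin{proof}[Proof of Proposition \ref{fixpoint}]
The argument is the standard one, as in \cite[Section 4]{KS}. Let $(X_j,Y_j)$ be
independent copies of a coupling of $\mu$ and $\nu$, independent of $r$. By
\eqref{lip}, $d(T\mu,T\nu)\le\kappa\gamma\,\E|X_1-Y_1|$. Taking the infimum
gives $d(T\mu,T\nu)\le\kappa\gamma\,d(\mu,\nu)$. Since
$\kappa\gamma\le\kappa c<1$, Banach's fixed point theorem applies.
\end{proof}

\section{Asymptotic decoupling}\label{sec_dec}

\subsection{Conditional magnetizations}
Fix a graph $G$ on $V$, a set $K\subset V$ and a site $i\in K$. Let $M_G(i,K)$
be the set of all numbers
\[
\frac{\la\s_iw\ra}{\la w\ra},\qquad
w\ge0\ \text{ a nonzero function of }(\s_l)_{l\in K\setminus\{i\}}.
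\]
These are the magnetizations at $i$ that can be produced by reweighting, and in
particular by conditioning, the other spins of $K$. For $x\in[0,1]$, put
\[
\Delta_G(i,K,x)\equiv\sup_{y\in M_G(i,K)}|y-x|\ \in[0,1].
\]

Let $G^-$ be the graph induced on $V\setminus K$, with Gibbs average
$\la\cdot\ra_-$. Let $J$ be the set of sites in $V\setminus K$ with a neighbor
in $K$, and let $\partial i$ be the set of neighbors of $i$. Call $i\in K$
\emph{separated} if it has no neighbor in $K$ and shares no neighbor with
another site of $K$. The neighborhoods of the separated sites are disjoint
subsets of $J$.

\begin{lem}\label{cavity}
If $i$ is separated, then every $y\in M_G(i,K)$ has the form
\[
y=F\big((y_j)_{j\in\partial i}\big)\qquad\text{with }y_j\in M_{G^-}(j,J).
\]
\end{lem}

\begin{proof}
Let $y=\la\s_iw\ra/\la w\ra$, and list $\partial i$ as $j_1,\dots,j_m$. Let $H'$
consist of the terms of $H$ that come from the sites of $K\setminus\{i\}$ and
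the edges meeting them. Let $W_0$ be the sum of $we^{H'}$ over the spins in
$K\setminus\{i\}$. Since $i$ is separated, $W_0$ is a positive function of the
spins in $J\setminus\partial i$ only. Put
$W_t\equiv W_0\prod_{s\le t}(1-\theta\s_{j_s})$. Then
\[
\frac{y}{1-y}=\frac{\la\s_iw\ra}{\la(1-\s_i)w\ra}
=e^h\frac{\la W_m\ra_-}{\la W_0\ra_-}
=e^h\prod_{t=1}^m\frac{\la W_t\ra_-}{\la W_{t-1}\ra_-}
=e^h\prod_{t=1}^m(1-\theta y_{j_t}),
\]
where $y_{j_t}\equiv\la\s_{j_t}W_{t-1}\ra_-/\la W_{t-1}\ra_-$. The weight
$W_{t-1}$ depends only on the spins in $J\setminus\{j_t\}$, so
$y_{j_t}\in M_{G^-}(j_t,J)$.
\end{proof}

\subsection{The induction}
Fix a real $N>0$ with $N\ge\gamma$, and let $p\equiv\gamma/N$.

\begin{prop}\label{induction}
Let $G$ be the Erd\H{o}s--R\'enyi graph with edge probability $p$ on a set $V$
of $n\le N$ sites, and let $K\subset V$ have $k$ elements. Then $G$ can be
coupled with independent $\nu_\star$-distributed variables $(X_i)_{i\in K}$ so
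that
\[
\E\sum_{i\in K}\Delta_G(i,K,X_i)\le D\,\frac{k(k+N-n)}{N}.
\]
\end{prop}

\begin{proof}
We use induction on $n$, for all $K$ at once. There is nothing to prove if
$k=0$, and this covers $n=0$. Let $k\ge1$, and put $\ell\equiv k+N-n\ge k$.

\smallskip\noindent\emph{The coupling.}
First draw the edges that meet $K$. They determine $J$ and the set of separated
sites. For $i\in K$, let $S_i$ be the number of neighbors of $i$ in
$V\setminus K$. The $S_i$ are independent Binomial$(n-k,p)$ variables, and
$\gamma-(n-k)p=\gamma\ell/N$. Applying Lemma \ref{binomial} independently for
each $i$, draw independent Poisson$(\gamma)$ variables $r_i$ with
\begin{equation}\label{mismatch}
\PP(r_i\ne S_i)\le\frac{\gamma^2+\gamma\ell}{N}.
\end{equation}
Call $i\in K$ \emph{good} if it is separated and $r_i=S_i$, and \emph{bad}
otherwise. Let $\mathcal F$ be the $\sigma$-field generated by these edges and
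the $r_i$.

Next, given $\mathcal F$, draw the graph $G^-$ together with independent
$\nu_\star$-distributed variables $(Y_j)_{j\in J}$, using the coupling that the
induction hypothesis provides for $J\subset V\setminus K$. The conditional law
of $G^-$ is always that of the Erd\H{o}s--R\'enyi graph on $V\setminus K$, so
the full graph $G$ has the required law.

Finally, for good $i$ put $X_i\equiv F((Y_j)_{j\in\partial i})$. For bad $i$,
let $X_i$ be $F$ evaluated at $r_i$ fresh independent samples from $\nu_\star$.
Given $\mathcal F$, the $X_i$ are the values of $F$ on disjoint lists of
independent $\nu_\star$-distributed variables, and these lists have lengths
$r_i$. Since the $r_i$ are independent and Poisson$(\gamma)$, the vector
$(X_i)_{i\in K}$ has law $(T\nu_\star)^{\otimes k}=\nu_\star^{\otimes k}$.

\smallskip\noindent\emph{The estimate.}
For good $i$, Lemma \ref{cavity} and \eqref{lip} give
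\[
\Delta_G(i,K,X_i)\le\kappa\sum_{j\in\partial i}\Delta_{G^-}(j,J,Y_j).
\]
These neighborhoods are disjoint subsets of $J$, and each bad site contributes
at most one. Summing over $i$, and using the induction hypothesis given
$\mathcal F$ with $N-(n-k)=\ell$, we obtain
\begin{equation}\label{step}
\E\sum_{i\in K}\Delta_G(i,K,X_i)
\le\sum_{i\in K}\PP(i\text{ is bad})+\kappa D\,\frac{\E\big[|J|(|J|+\ell)\big]}{N}.
\end{equation}
Two given sites are adjacent or share a neighbor with probability at most
$p+np^2\le(\gamma+\gamma^2)/N$. Together with \eqref{mismatch}, this yields
\[
\PP(i\text{ is bad})
\le\frac{(k-1)(\gamma+\gamma^2)+\gamma^2+\gamma\ell}{N}\le\frac{c\,\ell}{N}.
\]
The sites of $V\setminus K$ belong to $J$ independently, each with probability
$1-(1-p)^k\le kp$. So $|J|$ is binomial with mean at most $\gamma k$, and by
Lemma \ref{binomial},
\[
\E\big[|J|(|J|+\ell)\big]\le\gamma^2k^2+\gamma k+\gamma k\ell\le c\,k\ell .
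\]
The right side of \eqref{step} is therefore at most
$(c+\kappa cD)\,k\ell/N=D\,k\ell/N$.
\end{proof}

\subsection{Proof of Theorem \ref{decoupling}}
Take the coupling of Proposition \ref{induction} with $K=\{1,\dots,k\}$, and
condition on $G$ and $X$. With $U_1,\dots,U_k$ independent and uniform on
$[0,1]$, define successively
\[
\tau_i\equiv\mathbf 1\big\{U_i\le\mathcal G(\s_i=1\mid\s_l=\tau_l\text{ for }l<i)\big\},
\qquad
\tau_i'\equiv\mathbf 1\{U_i\le X_i\}.
\]
Then $\tau$ has law $\mathcal G^{(k)}$ and $\tau'$ has law $\mathcal P_X$. The
conditional probability in this display belongs to $M_G(i,K)$, so
$\tau_i\ne\tau_i'$ with probability at most $\Delta_G(i,K,X_i)$. Hence
\[
d_{TV}\big(\mathcal G^{(k)},\mathcal P_X\big)\le\sum_{i\le k}\Delta_G(i,K,X_i),
\]
and taking expectations gives \eqref{tv}. Inequality \eqref{weak} follows, since
\[
\big|g(\la f\ra)-g(\la f\ra_X)\big|
\le2\|f\|_\infty L_g\,d_{TV}\big(\mathcal G^{(k)},\mathcal P_X\big).
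\]
This proves Theorem \ref{decoupling}.\hfill$\square$

\section{Appendix}

The coupling in the following lemma is the classical one of Hodges and Le Cam
\cite{HL}.

\begin{lem}\label{binomial}
Let $S$ be Binomial$(m,q)$ with $mq\le\lambda$. Then
$\E S^2\le\lambda^2+\lambda$, and $S$ can be coupled with a Poisson$(\lambda)$
variable $r$ so that $\PP(S\ne r)\le mq^2+\lambda-mq$.
\end{lem}

\begin{proof}
The first claim holds because $\operatorname{Var}S\le\E S\le\lambda$. For the
second, the total variation distance between Bernoulli$(q)$ and Poisson$(q)$ is
$q(1-e^{-q})\le q^2$. Sum $m$ independent optimal couplings of these two laws.
Then add to the Poisson sum an independent Poisson$(\lambda-mq)$ variable, which
is nonzero with probability at most $\lambda-mq$.
\end{proof}

\end{document}
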